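\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KKK}{\boldsymbol{\mathcal K}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ball}{\mathbb B}
\newcommand{\AAA}{\boldsymbol A}
\newcommand{\BB}{\boldsymbol B}
\newcommand{\SSS}{\boldsymbol S}
\newcommand{\MM}{\boldsymbol M}
\newcommand{\yy}{\boldsymbol y}
\newcommand{\ee}{\boldsymbol e}
\newcommand{\pp}{\boldsymbol p}
\newcommand{\st}{\boldsymbol s}
\newcommand{\ww}{\boldsymbol w}
\newcommand{\res}{\mathsf r}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cov}{\operatorname{cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
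\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\title{A three-quarters law for inexact primal-dual splitting\\ on semialgebraic monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how errors in the forward operators slow down the primal-dual backward reflected forward method on a fixed, solvable, semialgebraic monotone inclusion in finite dimension. If the iterates are bounded and the errors have mean size $\delta\leq1$ over a window of order $N$ iterations, then the mean residual on the second half of the window is at most
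$C(N^{-1-\sigma}+\delta^{1/2}N^{-1/4-\sigma}+\delta^{3/4+\sigma})$.
Here $C$ and $\sigma>0$ depend on the problem, but not on $N$ or $\delta$. The usual Fej\'er argument gives $N^{-1/2}+\delta^{1/2}$. Thus persistent errors leave a mean residual $O(\delta^{3/4})$, summable errors give $O(N^{-3/4})$, and errors $O(n^{-3/2})$ give a trajectory of finite length. These three exponents are optimal over the class, already for the minimization of a convex function of three variables under one linear equation. In particular, summable errors can make the length infinite. The upper bound also holds for bounded inexact orbits of any semialgebraic averaged operator with a fixed point.
\end{abstract}

\section{Introduction}

Primal-dual methods solve a composite monotone inclusion together with its dual by activating each operator separately. Lipschitzian operators were treated in this way in \cite{CP12}, and cocoercive ones in \cite{Condat13,Vu13}. Bang, Papadimitriou and Nham \cite{BPN} handle both kinds with the reflected step of \cite{MT20}. Following \cite{ABC10}, they let iteration $n$ use approximate forward operators whose errors are $\kappa_n$-Lipschitzian, and they prove weak convergence when $\sum_n\kappa_n<+\infty$. Their analysis does not say how much speed such errors cost, or what accuracy remains when the errors do not vanish. We address both questions for their model, in finite dimension.

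\begin{problem}\label{p:1}
Let $\HH,\GG_1,\ldots,\GG_m$ be Euclidean spaces. On $\HH$, we are given a point $z$, a maximally monotone operator $A$, a $\beta_0$-cocoercive operator $B$ and a monotone $\mu_0$-Lipschitzian operator $Q$. On each $\GG_i$, we are given a point $r_i$ and operators $A_i$, $B_i$, $Q_i$ of the same three types, with constants $\beta_i$ and $\mu_i$. The spaces are coupled by linear operators $L_i\colon\HH\to\GG_i$. The task is to solve the primal inclusion
\begin{equation}\label{e:pri}
z\in(A+B+Q)x+\sum_{i=1}^mL_i^*(A_i+B_i+Q_i)^{-1}(L_ix-r_i),
\end{equation}
which is assumed to have a solution, and the dual inclusion
\begin{equation}\label{e:dual}
(\exists x\in\HH)\quad z-\sum_{i=1}^mL_i^*v_i\in(A+B+Q)x,\qquad
L_ix-r_i\in(A_i+B_i+Q_i)v_i\quad(1\leq i\leq m).
\end{equation}
We call the problem \emph{semialgebraic} if the sums $A+B+Q$ and $A_i+B_i+Q_i$ have semialgebraic graphs.
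\end{problem}

Linear, second-order cone and semidefinite programs with a Kuhn--Tucker point give semialgebraic instances. So do least-squares problems with $\ell^1$, nuclear norm or discrete total variation penalties.

For unaccelerated splitting, the classical residual bounds have exponent $1/2$. The order $N^{-1/2}$ is sharp in infinite dimension \cite{DY16}. It is also sharp in finite dimension if the problem may depend on $N$ \cite{Chen26,GY20}. It survives errors that decay fast enough \cite{LFP16}, while errors of size $\delta$ add a term $\delta^{1/2}$ to the Fej\'er estimate of the mean residual. See \cite{LMT26} for recent work on nonsummable errors. For exact averaged iterations on semialgebraic data, Borwein, Li and Tam \cite{BLT17} obtain polynomial convergence of the iterates. This improves the residual exponent $1/2$, but by an amount that can be arbitrarily small. The finite-length theorems based on the Kurdyka--{\L}ojasiewicz inequality \cite{ABS13,Kur98} need a descent function, which Problem~\ref{p:1} does not supply.

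We show that a fixed semialgebraic problem obeys a different law. If $\kappa_n=O(n^{-\alpha})$ with $\alpha>0$ and the iterates are bounded, then the mean residual decays with an exponent strictly larger than
\begin{equation}\label{e:omega}
\omega(\alpha)=\min\Big\{\frac{3\alpha}{4},\ \frac{2\alpha+1}{4},\ 1\Big\},
\end{equation}
and no number larger than $\omega(\alpha)$ works for all semialgebraic problems. The Fej\'er estimate gives $\min\{\alpha,1\}/2$. Likewise, persistent errors of size $\kappa$ leave a mean residual $O(\kappa^{3/4})$, and $3/4$ is optimal. Finite length is guaranteed exactly when $\alpha\geq3/2$.

Informally, a residual much larger than the errors must come from a slow rotation that the errors keep feeding. On a fixed semialgebraic problem, arbitrarily slow rotations belong to a continuous family. Monotonicity between neighbouring members of the family forces either damping of the rotation or a drift of its centre. The errors have to compensate both effects, and the balance between them produces the exponent $3/4$.

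Section~\ref{s:2} collects the background. The upper and lower bounds are proved in Section~\ref{s:3}, and Section~\ref{s:4} treats convex minimization.

\section{Notation and Background}\label{s:2}

Our terminology for monotone operators and convex functions is that of \cite{BC17}. In particular, $J_A=(\Id+A)^{-1}$ and $\zer A=A^{-1}0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{definition}
A subset of $\RR^d$ is \emph{semialgebraic} if it is a finite union of sets described by finitely many polynomial equations and inequalities. A function or an operator is semialgebraic if its graph is. An operator $T\colon\RR^d\to\RR^d$ is \emph{averaged} if $T=(1-\lambda)\Id+\lambda T_0$ with $T_0$ nonexpansive and $0<\lambda<1$.
\end{definition}

For an averaged operator $T$, we write $F=\Id-T$ and $\Phi(x,y)=\scal{x-y}{Fx-Fy}$. Since $F$ is $1/(2\lambda)$-cocoercive, we have, with $c_0=2(1-\lambda)$,
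\begin{equation}\label{e:avg}
\|Fx-Fy\|^2\leq2\Phi(x,y)\quad\text{and}\quad\|Tx-Ty\|^2\leq\|x-y\|^2-c_0\Phi(x,y).
\end{equation}

\begin{notation}
For Problem~\ref{p:1}, put $\beta=\min_{0\leq i\leq m}\beta_i$ and $\mu=(\sum_{i=1}^m\|L_i\|^2)^{1/2}+\max_{0\leq i\leq m}\mu_i$. On $\KKK=\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$, put $\MM=\AAA+\BB+\SSS$, where
\begin{equation}
\begin{cases}
\AAA(x,v_1,\ldots,v_m)=(Ax-z)\times(A_1v_1+r_1)\times\cdots\times(A_mv_m+r_m),\\
\BB(x,v_1,\ldots,v_m)=(Bx,B_1v_1,\ldots,B_mv_m),\\
\SSS(x,v_1,\ldots,v_m)=(Qx+\sum_{i=1}^mL_i^*v_i,\;Q_1v_1-L_1x,\ldots,Q_mv_m-L_mx).
\end{cases}
\end{equation}
\end{notation}

\begin{lemma}[{\cite{BPN,CP12}}]
The operators $\AAA$ and $\MM$ are maximally monotone, $\BB$ is $\beta$-cocoercive, and $\SSS$ is monotone and $\mu$-Lipschitzian. The set $\zer\MM$ is nonempty, and each of its points consists of a solution to \eqref{e:pri} and a solution to \eqref{e:dual}.
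\end{lemma}

\begin{lemma}[{\cite{BCR98,vdD98}}]\label{l:sa}
The following hold.
\begin{enumerate}
\item A set defined from semialgebraic sets by a first-order formula is semialgebraic.
\item\label{sa:choice} If a semialgebraic subset of $\RR\times\RR^k$ has a nonempty fibre over every $s\geq1$, then these fibres have a semialgebraic selection.
\item\label{sa:puiseux} A semialgebraic function $g\colon[1,+\infty[\,\to\RR$ either vanishes for large $s$, or has a convergent Puiseux expansion at $+\infty$ with leading term $g_0s^a$, $g_0\neq0$. In the second case, as $s\to+\infty$, the function $u\mapsto s^{-a}g(us)$ converges to $u\mapsto g_0u^a$ in $C^2[1/2,1]$. In particular, a bounded semialgebraic $g$ has a limit and $sg'(s)\to0$.
\item\label{sa:loj} If $g_1,g_2$ are continuous and semialgebraic on a compact semialgebraic set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_2|^p\leq C|g_1|$ for some $p\geq1$ and $C$.
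\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:bern}
Let $\mathcal V$ be the linear span of finitely many semialgebraic functions on $[1,+\infty[$. There exist $C$ and $s_0$ such that, for every $s\geq s_0$ and every $g\in\mathcal V$,
\[
s^2\max_{[s/2,s]}|g''|\leq C\max_{[s/2,s]}|g|.
\]
\end{lemma}

\begin{proof}
Identify functions that agree for large $s$. By Gaussian elimination, $\mathcal V$ has a basis $g_1,\ldots,g_k$ with leading terms $s^{a_1},\ldots,s^{a_k}$ and distinct exponents. The functions $u\mapsto s^{-a_l}g_l(us)$ converge in $C^2[1/2,1]$ to the linearly independent functions $u^{a_l}$. Hence, uniformly for large $s$, both the $C^0$ norm and the $C^2$ norm of their linear combinations are equivalent to the Euclidean norm of the coefficients.
\end{proof}

\section{Main results}\label{s:3}

We consider the iteration of \cite{BPN} and its error model, without the summability requirement.

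\begin{algorithm}\label{a:1}
Fix $\gamma>0$ such that
\begin{equation}\label{e:step}
\epsilon=1-\frac{\gamma}{2\beta}-2\gamma\mu>0.
\end{equation}
For every $n\in\NN$, let $\BB_n$ and $\SSS_n$ be obtained from $\BB$ and $\SSS$ by replacing $B,B_i,Q,Q_i$ with single-valued operators $B_n,B_{i,n},Q_n,Q_{i,n}$. Starting from $\yy_{-1},\yy_0\in\KKK$, iterate
\begin{equation}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
\boldsymbol x_{n+1}=\yy_n-\gamma(2\SSS_n\yy_n-\SSS_n\yy_{n-1})-\gamma\BB_n\yy_n\\
\yy_{n+1}=J_{\gamma\AAA}\boldsymbol x_{n+1}.
\end{array}\right.
\end{equation}
\end{algorithm}

\begin{condition}\label{c:1}
There are $\boldsymbol c,\boldsymbol d\in\KKK$ and numbers $\kappa_n\geq0$ such that, for every $n\in\NN$, the operators $\BB_n-\BB$ and $\SSS_n-\SSS$ are $\kappa_n$-Lipschitzian, $\BB_n\boldsymbol c=\BB\boldsymbol c$ and $\SSS_n\boldsymbol d=\SSS\boldsymbol d$.
\end{condition}

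The approximations need not be monotone or semialgebraic. The residual, its mean and the mean error are measured by
\begin{equation}\label{e:res}
\res_n=\|\yy_n-\yy_{n-1}\|+\dist(0,\MM\yy_n),\qquad
\overline{\res}_N=\frac1N\sum_{n=2N+1}^{3N}\res_n,\qquad
\delta_N=\frac1N\sum_{n=N}^{3N-1}\kappa_n.
\end{equation}

\begin{theorem}\label{t:1}
Suppose that Problem~\ref{p:1} is semialgebraic, that Condition~\ref{c:1} holds, and that the iterates of Algorithm~\ref{a:1} satisfy $\sup_{n\geq-1}\|\yy_n\|\leq R$. There exist $\sigma>0$ and $C$, depending only on the problem and on $\gamma,\boldsymbol c,\boldsymbol d,R$, such that
\begin{equation}\label{e:main}
\overline{\res}_N\leq C\Big(N^{-1-\sigma}+\delta_N^{1/2}N^{-1/4-\sigma}+\delta_N^{3/4+\sigma}\Big)
\end{equation}
for every $N\geq1$ with $\delta_N\leq1$.
\end{theorem}

The proof uses four lemmas. The first three concern an arbitrary semialgebraic averaged operator $T$ on $\RR^d$ with fixed point set $Z\neq\varnothing$. We fix a closed ball $\ball$ centred at a point of $Z$, so that $T(\ball)\subset\ball$. The constants in these three lemmas depend only on $T$ and $\ball$.

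Lemma~\ref{l:sa}\ref{sa:loj} gives $p\geq1$ such that
\begin{equation}\label{e:loj}
(\forall x\in\ball)\quad\dist(x,Z)^p\leq C\|Fx\|.
\end{equation}
The sequence $(\|FT^jx\|)_{j\in\NN}$ is nonincreasing, and $\sum_j\|FT^jx\|^2\leq C\dist(x,Z)^2$ by \eqref{e:avg}. Hence $\|FT^jx\|^2\leq C/(j+1)$ on $\ball$. For even $H$, it follows that
\begin{equation}\label{e:tail}
(\forall x\in\ball)\quad H\|FT^{H-1}x\|^2\leq C\dist(T^{H/2}x,Z)^2\leq CH^{-1/p}.
\end{equation}
The function
\begin{equation}\label{e:V}
V(x)=\max_{H\in\{1,2,4,\ldots\}}\sqrt H\,\|FT^{H-1}x\|
\end{equation}
is therefore well defined and bounded on $\ball$, and
\begin{equation}\label{e:Vj}
(\forall j\in\NN)\quad\|FT^jx\|\leq V(x)\sqrt{2/(j+1)}.
\end{equation}
We will bound the mean of $V$ along inexact orbits.

A \emph{triangle} is a triple $(x_1,x_2,x_3)\in\ball^3$, indexed modulo $3$. Put $w_i=Fx_i$ and
\[
W=W(x_1,x_2,x_3)=\sum_i\scal{x_i-x_{i-1}}{w_i},\qquad D=\sum_i\Phi(x_i,x_{i-1}).
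\]
A large value of $W/D$ signals a rotation with little damping. We have
\begin{equation}\label{e:W}
\begin{aligned}
W&=\scal{x_1-x_3}{w_1-w_2}+\scal{x_3-x_2}{w_3-w_2}\\
&=\Phi(x_1,x_3)+\scal{x_1-x_2}{w_3-w_2}.
\end{aligned}
\end{equation}
The second expression and $\Phi\geq0$ give, for any four points of $\ball$,
\begin{equation}\label{e:four}
\scal{a-a'}{Fb-Fb'}\leq W(a,b',b)+W(a',b,b').
\end{equation}
For a finitely supported probability measure $\pi$ on $\ball$, put
\[
\bar x=\int x\,d\pi,\qquad\bar w=\int Fx\,d\pi,\qquad
\cov\pi=\int\scal{x}{Fx}d\pi-\scal{\bar x}{\bar w}.
\]
For two such measures, expanding $\Phi$ gives
\begin{equation}\label{e:cov}
\iint\Phi\,d\pi\,d\pi'=\cov\pi+\cov\pi'+\scal{\bar x-\bar x'}{\bar w-\bar w'}.
\end{equation}
In particular, $\cov\pi\geq0$. We write $[x]$ for the unit mass at $x$.

\begin{definition}
Let $\lambda\geq1$ and $\psi>0$. A \emph{$(\lambda,\psi)$-configuration} consists of a triangle, a measure $\pi$ as above, and numbers $\rho,v,\nu>0$ such that
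\begin{gather}
\max_{i,j}\|x_i-x_j\|\leq\rho,\qquad\max_i\|w_i\|\leq v,\qquad\pi\geq\nu([x_1]+[x_2]+[x_3]),\label{e:c1}\\
\rho v\leq\lambda W,\qquad D\|\bar w\|\leq\lambda(\nu\rho v)^2,\label{e:c2}\\
v^2\leq\psi\rho^2,\qquad D\cov\pi\leq\psi(\nu\rho v)^2.\label{e:c3}
\end{gather}
\end{definition}

\begin{lemma}\label{l:config}
There exist $c>0$ and $q\geq1$ such that $\psi\geq c\lambda^{-q}$ whenever a $(\lambda,\psi)$-configuration exists.
\end{lemma}

\begin{proof}
The quantities $\bar w$ and $\cov\pi$ depend only on the $\pi$-mean of $(x,Fx,\scal{x}{Fx})\in\RR^{2d+1}$. By Carath\'eodory's theorem, we may require $\pi-\nu\sum_i[x_i]$ to have at most $2d+2$ atoms. The configurations then form a semialgebraic set. Let $\psi_*(\lambda)$ be the infimum of the admissible $\psi$, truncated at $1$. This function is semialgebraic and nonincreasing. By Lemma~\ref{l:sa}\ref{sa:puiseux}, it is enough to show that it never vanishes.

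Suppose that $\psi_*(\lambda)=0$. By Lemma~\ref{l:sa}\ref{sa:choice}, there is a semialgebraic family of $(\lambda,1/s)$-configurations, $s\geq1$. In the rest of the proof, $s\to+\infty$ and constants may depend on this family. Let $a$ and $b$ be the leading exponents of $\rho(s)$ and $v(s)$. Since $v/\rho\to0$, we have $a>b$. Put
\[
E(s)=\max_{i,j}\max_{s'\in[s/2,s]}\Phi(x_i(s),x_j(s')).
\]
For $s'\in[s/2,s]$, the values of $\nu$, $\cov\pi$ and $\|\bar w\|$ at $s'$ are comparable to their values at $s$. The bounded curve $\bar x$ converges. Since $\Phi\geq0$, \eqref{e:cov} and \eqref{e:c1} yield
\[
E\leq C\nu^{-2}\big(\cov\pi+o(1)\|\bar w\|\big).
\]
Set $D_0=D/(\rho v)$ and $E_0=E/(\rho v)$. By \eqref{e:c2} and \eqref{e:c3}, $D_0E_0\to0$. Since $D\leq3E$, also $D_0\to0$. Thus $h=(\sqrt{D_0(1+E_0)}+1/s)/(1+E_0)$ satisfies
\begin{equation}\label{e:h}
h\to0,\qquad D_0/h\to0,\qquad hE_0\to0.
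\end{equation}

Let primes denote values at $(1-h)s$. The function $\Phi(x_i(s),x_i(\cdot))$ vanishes to second order at $s$. It lies in the fixed space spanned by $1$, by $\scal{x_i(\cdot)}{w_i(\cdot)}$, and by the coordinates of $x_i(\cdot)$ and $w_i(\cdot)$. Lemma~\ref{l:bern} and Taylor's formula give $\Phi(x_i,x_i')\leq Ch^2E$. Expanding $\sum_i\Phi(x_i',x_{i+1})\geq0$, we obtain
\begin{equation}\label{e:two}
\sum_i\scal{x_{i+1}-x_i}{w_i'-w_i}+\sum_i\scal{w_{i+1}-w_i}{x_i'-x_i}\leq D+Ch^2E.
\end{equation}
The curves $w_i/v$ and $(x_i-x_1)/\rho$ are bounded, so they change by $o(h)$ between $s$ and $(1-h)s$. Moreover, $v'/v=1-bh+o(h)$ and $\rho'/\rho=1-ah+o(h)$. Therefore
\[
w_i'-w_i=-bhw_i+o(hv),\qquad x_i'-x_i=(x_1'-x_1)-ah(x_i-x_1)+o(h\rho).
\]
The common displacement $x_1'-x_1$ cancels in \eqref{e:two}. We also have
\[
\sum_i\scal{x_{i+1}-x_i}{w_i}=W-D,\qquad\sum_i\scal{w_{i+1}-w_i}{x_i-x_1}=-W.
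\]
Hence \eqref{e:two} becomes $(a-b)hW\leq CD+Ch^2E+o(h\rho v)$. Dividing by $h\rho v$ and using \eqref{e:c2} and \eqref{e:h}, we get $(a-b)/\lambda\leq0$, a contradiction.
\end{proof}

The next lemma extracts a configuration from an inexact orbit.

\begin{lemma}\label{l:local}
There exist $\vartheta\in\left]1/2,1\right[$ and $C$ with the following property. For $P\geq1$ and $u_0,\ldots,u_P\in\ball$, put $\Lambda=1+\log P$ and $r=\dist(u_0,Z)+\sum_{k<P}\|u_{k+1}-Tu_k\|$. Then
\[
\overline V:=\frac1P\sum_{k<P}V(u_k)\leq C\Lambda^{C}\,\frac{r+r^{\vartheta}}{\sqrt P}+\frac2{P^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $\overline V\geq2P^{-2}$, so that $r>0$. Set $u_{k+1}=Tu_k$ for $k\geq P$, and let $\hat u$ be the point of $Z$ nearest to $u_0$. All the points $T^ju_k$ lie within distance $r$ of $\hat u$.

\emph{Step 1: the measure.} For an integer $G\geq1$, let $\pi_G=(PG)^{-1}\sum_{k<P}\sum_{j<G}[T^ju_k]$. Nonexpansiveness gives $\sum_{k<P}\|u_{k+G}-T^Gu_k\|\leq Gr$. For any function $\varphi$,
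\[
\sum_{k<P}\big(\varphi(u_k)-\varphi(u_{k+G})\big)=\sum_{k<G}\big(\varphi(u_k)-\varphi(u_{k+P})\big).
\]
Hence, if $\varphi$ is $\ell$-Lipschitzian on the ball of centre $\hat u$ and radius $r$, then
\[
\Big\|\sum_{k<P}\big(\varphi(u_k)-\varphi(T^Gu_k)\big)\Big\|\leq3G\ell r.
\]
Take $\varphi=\Id$, and then $\varphi=\|\cdot-\hat u\|^2$ together with \eqref{e:avg}. For every $\pi_G$, we obtain
\begin{equation}\label{e:mom}
\|\bar w\|\leq\frac{3r}P,\qquad\int\Phi(x,\hat u)\,d\pi_G\leq\frac{Cr^2}P,\qquad\cov\pi_G\leq\frac{Cr^2}P.
\end{equation}
The last bound uses $\cov\pi_G=\int\Phi(x,\hat u)\,d\pi_G-\scal{\bar x-\hat u}{\bar w}$.

\emph{Step 2: a time scale and a speed.} The indices $k<P$ with $V(u_k)\geq P^{-2}$ contribute at least half of $\overline V$. To each of them, attach a maximizer $H$ in \eqref{e:V} and the number $v\in2^{\mathbb Z}$ such that $v/4<\|FT^{H-1}u_k\|\leq v/2$. By \eqref{e:tail}, $H\leq CP^{4p}$, so at most $C\Lambda^2$ pairs $(H,v)$ occur. One pair is therefore attached to a set $K$ of indices whose density $\phi=|K|/P$ satisfies
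\begin{equation}\label{e:class}
\phi^2Hv^2\geq c\Lambda^{-4}\overline V^{\,2}.
\end{equation}
For $k\in K$, we have $\|Fu_k\|>v/4$. Thus \eqref{e:avg} and \eqref{e:mom} with $G=1$ give $\phi v^2\leq Cr^2/P$. With $\zeta=r/(P\overline V^{\,2})$, it follows that
\begin{equation}\label{e:H}
1/H\leq C\Lambda^4r\zeta.
\end{equation}

\emph{Step 3: the triangles.} Let $I=\{j\in\NN:H/2\leq j+1\leq H\}$, so that $|I|\geq H/2$. Choose $(k,j)$ uniformly in $K\times I$, and write $y_l=T^lu_k$. By \eqref{e:Vj},
\[
\|Fy_l\|\leq v\sqrt{H/(2l+2)},
\]
which is at most $v$ for $l\geq\min I$. The mean velocities $m_\tau=(y_j-y_{j+\tau})/\tau=\tau^{-1}\sum_{i<\tau}Fy_{j+i}$ satisfy $\|m_1\|^2>v^2/16$ and $\|m_\tau\|^2\leq2Hv^2/\tau$. In particular, $\|m_{64H}\|^2\leq v^2/32$. By telescoping, some $\tau\in\{1,2,4,\ldots,32H\}$ satisfies
\[
\mathbb E\big(\|m_\tau\|^2-\|m_{2\tau}\|^2\big)\geq cv^2/\Lambda.
\]
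On the other hand,
\[
\|m_\tau\|^2-\|m_{2\tau}\|^2\leq2\scal{m_\tau}{m_\tau-m_{2\tau}}
=\frac1{\tau^2}\sum_{i<\tau}\scal{y_j-y_{j+\tau}}{Fy_{j+i}-Fy_{j+i+\tau}}.
\]
Choose $i$ uniformly in $\{0,\ldots,\tau-1\}$, independently of $(k,j)$, and put $\rho=2\tau v$. By \eqref{e:four}, one of the two random triangles
\[
(y_j,y_{j+i+\tau},y_{j+i})\quad\text{and}\quad(y_{j+\tau},y_{j+i},y_{j+i+\tau})
\]
has $\mathbb EW\geq c\rho v/\Lambda$. We keep this one. Its diameter is at most $\rho$, and $\|F\|\leq v$ at its vertices. By \eqref{e:W} and \eqref{e:avg},
\begin{equation}\label{e:Wup}
W\leq4\rho v\quad\text{and}\quad W\leq2\rho\sqrt{2D}.
\end{equation}
For fixed offsets $0\leq l,l'\leq2\tau$, telescoping \eqref{e:avg} gives $c_0\sum_{j\in I}\Phi(y_{j+l},y_{j+l'})\leq\rho^2$. Hence $\mathbb ED\leq C\rho^2/H$. The first bound in \eqref{e:Wup} and Markov's inequality now show that, with probability at least $c/\Lambda$,
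\begin{equation}\label{e:good}
W\geq c\rho v/\Lambda\quad\text{and}\quad D\leq C\Lambda\rho^2/H.
\end{equation}

\emph{Step 4: the configuration.} Each vertex has the form $T^lu_k$ with $l<65H$, and its index $(k,l)$ takes any given value with probability at most $1/(|K||I|)$. The law of each vertex is thus at most $(130/\phi)\pi_{65H}$. Conditioning on \eqref{e:good}, we get
\[
\pi_{65H}\geq\frac{c\phi}{\Lambda}\,\mathbb E\big([x_1]+[x_2]+[x_3]\;\big|\;\eqref{e:good}\big).
\]
Apply Carath\'eodory's theorem to the vectors $\sum_{l=1}^3(x_l,Fx_l,\scal{x_l}{Fx_l})$. It lets us replace the conditional law by one carried by at most $2d+2$ of its triangles, without changing $\bar w$ or the covariance of the whole measure. One of these triangles has weight at least $1/(2d+2)$. We have found a triangle satisfying \eqref{e:good}, and a measure $\pi$ satisfying the first and last bounds in \eqref{e:mom}, for which \eqref{e:c1} holds with $\nu=c\phi/\Lambda$.

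By \eqref{e:class} and \eqref{e:good}, $D/(\nu\rho v)^2\leq C\Lambda^7/\overline V^{\,2}$. By \eqref{e:Wup}, \eqref{e:good} and \eqref{e:H},
\[
v^2\leq C\Lambda^2D\leq C\Lambda^7r\zeta\rho^2.
\]
So this is a configuration with $\lambda=C\Lambda^7(1+\zeta)$ and $\psi=C\Lambda^7r\zeta$. Lemma~\ref{l:config} gives $\Lambda^{7q+7}r\zeta(1+\zeta)^q\geq c$. Distinguishing $\zeta\leq1$ from $\zeta>1$, we find
\[
\overline V^{\,2}=\frac r{P\zeta}\leq C\Lambda^{7q+7}\,\frac{r\,(r+r^{1/(q+1)})}P.
\]
The claim follows with $\vartheta=1/2+1/(2q+2)$.
\end{proof}

\begin{lemma}\label{l:global}
There exist $\theta\in\left]1/2,3/4\right[$ and $C$ such that every sequence $(u_k)_{k\in\NN}$ in $\ball$ with $\Xi=\sum_k\|u_{k+1}-Tu_k\|<+\infty$ satisfies
\[
(\forall N\geq1)\quad\frac1N\sum_{k<N}V(u_k)\leq C\Big(\frac{1+\Xi}N\Big)^{\theta}.
\]
\end{lemma}

\begin{proof}
Put $\eta=(1+\Xi)/N$. Since $V$ is bounded, we may assume that $\eta\leq1$. Applying \eqref{e:avg} with the centre of $\ball$ gives $\sum_k\|Fu_k\|^2\leq C(1+\Xi)$. By \eqref{e:loj} and Jensen's inequality,
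\[
\frac1N\sum_{k<N}\dist(u_k,Z)\leq C\eta^{1/(2p)}.
\]
Let $P=\lceil\eta^{-1+1/(2p)}\rceil\leq N$, and cover $\{0,\ldots,N-1\}$ by $J=\lceil N/P\rceil$ consecutive windows of length $P$. Let $r_l$ be the quantity $r$ of Lemma~\ref{l:local} for window $l$. For $l\geq1$ and every $k$ in window $l-1$, the distance $\dist(u_{lP},Z)$ is at most $\dist(u_k,Z)$ plus the total error in window $l-1$. Averaging over $k$ and $l$ gives
\[
\frac1J\sum_{l<J}r_l\leq\frac{C(1+\Xi)}J+C\eta^{1/(2p)}\leq C\eta P.
\]
The function $r\mapsto r+r^\vartheta$ is concave, $\eta P\leq2\eta^{1/(2p)}$, and $P^{-2}\leq\eta$. Lemma~\ref{l:local} therefore yields
\[
\frac1N\sum_{k<N}V(u_k)\leq C\big(1+\log(1/\eta)\big)^{C}\eta^{1/2+(\vartheta-1/2)/(2p)}+C\eta.
\]
Any $\theta$ strictly between $1/2$ and $1/2+(\vartheta-1/2)/(2p)$ works.
\end{proof}

We return to Algorithm~\ref{a:1}. Put $\st_n=\yy_n-\yy_{n-1}$, and define $\ee_n$ by
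\begin{equation}\label{e:add}
\boldsymbol x_{n+1}=\yy_n-\gamma(2\SSS\yy_n-\SSS\yy_{n-1})-\gamma\BB\yy_n+\ee_n.
\end{equation}
Condition~\ref{c:1} gives
\begin{equation}\label{e:esize}
\|\ee_n\|\leq C\kappa_n(1+\|\yy_n\|+\|\yy_{n-1}\|).
\end{equation}
The last lemma compares the iterates with the exact proximal point algorithm.

\begin{lemma}\label{l:comp}
Let $T=J_{\gamma\MM}$. There exists $C_1$, depending only on $\epsilon$, with the following property. For $0\leq n<n'$, put $a=(\sum_{k=n}^{n'}\|\st_k\|^2)^{1/2}$ and $\Xi=\sum_{k=n}^{n'-1}\|\ee_k\|$. Then
\begin{equation}\label{e:I}
\|\yy_{n'}-T^{n'-n}\yy_n\|\leq2a+\Xi
\end{equation}
and, for every $\pp\in\KKK$,
\begin{equation}\label{e:II}
a+\max_{n\leq k\leq n'}\|\yy_k-T^{k-n}\pp\|\leq
C_1\big(\|\yy_n-\pp\|+\|\st_n\|+\sqrt{n'-n}\,\|F\pp\|+\Xi\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\pp_k=T^{k-n}\pp$, $g_k=\gamma(\SSS\yy_k-\SSS\yy_{k-1})$, $d_k=\yy_k-g_k-\pp_k$ and $b_k=\ee_k+\pp_{k+1}-\pp_k$. Then $\|g_k\|\leq\gamma\mu\|\st_k\|$ with $\gamma\mu<1/2$, and
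\begin{align}
(\yy_k-g_k)-(\yy_{k+1}-g_{k+1})+\ee_k-\gamma\BB\yy_k&\in\gamma(\AAA+\SSS)\yy_{k+1},\label{e:incl}\\
\pp_k-\pp_{k+1}-\gamma\BB\pp_{k+1}&\in\gamma(\AAA+\SSS)\pp_{k+1}.\notag
\end{align}
The monotonicity of $\AAA+\SSS$ and the cocoercivity of $\BB$ give
\[
\scal{d_k+\ee_k-d_{k+1}}{d_{k+1}+g_{k+1}}
\geq\gamma\scal{\BB\yy_k-\BB\pp_{k+1}}{\yy_{k+1}-\pp_{k+1}}\geq-\frac\gamma{4\beta}\|\st_{k+1}\|^2.
\]
Using $2\scal{x-y}{y+g}=\|x\|^2-\|y\|^2+\|g\|^2-\|x-y-g\|^2$, we obtain
\begin{equation}\label{e:basic}
\|d_{k+1}\|^2\leq\|d_k+\ee_k\|^2+\|g_{k+1}\|^2+\frac\gamma{2\beta}\|\st_{k+1}\|^2-\|\st_{k+1}+g_k-b_k\|^2.
\end{equation}
In particular, $\|d_{k+1}\|^2\leq(\|d_k\|+\|\ee_k\|)^2+\|\st_{k+1}\|^2$. For $\pp=\yy_n$, induction gives $\|d_{n'}\|\leq a+\Xi$, and \eqref{e:I} follows.

For general $\pp$, let $U_k=\|d_k\|^2+\gamma\mu\|\st_k\|^2-\|g_k\|^2\geq\|d_k\|^2$. Expanding the last square in \eqref{e:basic} and using $2|\scal{\st_{k+1}}{g_k}|\leq\gamma\mu(\|\st_{k+1}\|^2+\|\st_k\|^2)$, we get
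\[
U_{k+1}\leq U_k+2\|d_k\|\|\ee_k\|+\|\ee_k\|^2-\epsilon\|\st_{k+1}\|^2+2\|b_k\|(\|\st_{k+1}\|+\|\st_k\|).
\]
The last term is at most $(\epsilon/4)(\|\st_{k+1}\|^2+\|\st_k\|^2)+(8/\epsilon)\|b_k\|^2$, and $\|b_k\|\leq\|\ee_k\|+\|F\pp\|$. With $d_*=\max_{n\leq k\leq n'}\|d_k\|$, summation yields
\[
d_*^2+a^2\leq C\big(\|\yy_n-\pp\|^2+\|\st_n\|^2+(n'-n)\|F\pp\|^2+\Xi^2+d_*\Xi\big).
\]
Absorbing $d_*\Xi$ by Young's inequality proves \eqref{e:II}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
The operator $T=J_{\gamma\MM}$ is semialgebraic and averaged, and $Z=\zer\MM$. Choose $\ball$ to contain the ball of centre $0$ and radius $R$. Write the exponent of Lemma~\ref{l:global} as $\theta=1/2+2\sigma$. Put $\delta=\delta_N$, $\eta=\delta+1/N$ and
\[
t=\big\lceil\min\{\eta^\theta/\delta,\;N^{1-2\sigma}\}\big\rceil,
\]
where the first entry is $+\infty$ if $\delta=0$. Both entries are at least $\eta^{\theta-1}\geq1/2$, and $t\leq N$.

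Let $I=\lfloor2N/t\rfloor$ and $n_i=3N-(I-i)t$ for $0\leq i\leq I$. Thus $N\leq n_0<N+t$ and $N\leq It\leq2N$. For $i<I$, put
\[
a_i=\Big(\sum_{k=n_i}^{n_{i+1}}\|\st_k\|^2\Big)^{1/2},\qquad
\Xi_i=\sum_{k=n_i}^{n_{i+1}-1}\|\ee_k\|,\qquad v_i=\|FT^t\yy_{n_i}\|.
\]
Set $a_i=\Xi_i=0$ for $i\geq I$, and $\Sigma_j=I^{-1}\sum_{i\geq j}a_i$. By \eqref{e:esize}, $I^{-1}\sum_i\Xi_i\leq Ct\delta$.

Fix an integer $\ell\geq288C_1^2$. Apply \eqref{e:II} with $n=n_{i+1}$, $n'=n_{\min\{i+\ell+1,I\}}$ and $\pp=T^t\yy_{n_i}$, and estimate $\|\yy_n-\pp\|$ by \eqref{e:I}. This gives
\[
\Big(\sum_{l=1}^{\ell}a_{i+l}^2\Big)^{1/2}\leq\sqrt2\,C_1\Big(3a_i+\sqrt{\ell t}\,v_i+\sum_{l=0}^{\ell}\Xi_{i+l}\Big),
\]
which also holds trivially for $i=I-1$. The left-hand side is at least $\ell^{-1/2}\sum_{l=1}^\ell a_{i+l}$. Summing over $j\leq i<I$, we obtain
\begin{equation}\label{e:hole}
\Sigma_{j+\ell}\leq\frac14\Sigma_j+\frac{C\sqrt t}I\sum_{j\leq i<I}v_i+Ct\delta.
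\end{equation}

Next, concatenate the pieces $(T^l\yy_{n_i})_{0\leq l<t}$ for $j\leq i<I$, and continue by iterating $T$. By \eqref{e:I}, the total error of this sequence is at most $2I\Sigma_j+CN\delta$. By \eqref{e:Vj}, $\sum_{l<t}V(T^l\yy_{n_i})\geq ct^{3/2}v_i$. Lemma~\ref{l:global}, applied to the first $It$ terms, and Young's inequality therefore bound the middle term of \eqref{e:hole} by
\[
C(\eta+\Sigma_j/t)^\theta\leq\frac14\Sigma_j+C\eta^\theta+Ct^{-\theta/(1-\theta)}\leq\frac14\Sigma_j+C\eta^\theta.
\]
The last step uses $t\geq\eta^{\theta-1}$. Hence $\Sigma_{j+\ell}\leq\Sigma_j/2+C(\eta^\theta+t\delta)$.

We iterate this $h=\lfloor(N/t-1)/\ell\rfloor$ times, starting from $\Sigma_0\leq C\sqrt t$. Note that $n_{h\ell}\leq2N$. Also $2^{-h}\leq CN^{-2}$, because $t\leq2N^{1-2\sigma}$. By the Cauchy--Schwarz inequality and the choice of $t$,
\begin{equation}\label{e:steps}
\frac1N\sum_{k=2N}^{3N}\|\st_k\|\leq\frac{C\Sigma_{h\ell}}{\sqrt t}
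\leq C\Big(N^{-2}+\frac{\eta^\theta}{\sqrt t}+\sqrt t\,\delta\Big)
\leq C\big(\eta^{1+\sigma}+\delta^{1/2}\eta^{1/4+\sigma}\big).
\end{equation}
Finally, \eqref{e:incl} and the Lipschitz continuity of $\BB$ give $\res_{k+1}\leq C(\|\st_{k+1}\|+\|\st_k\|+\|\ee_k\|)$. Since $\delta\leq1$ and $\sigma<1/8$, \eqref{e:main} follows from \eqref{e:esize} and \eqref{e:steps}.
\end{proof}

\begin{corollary}\label{c:rates}
Suppose that Problem~\ref{p:1} is semialgebraic and that Condition~\ref{c:1} holds. In each of the following statements about Algorithm~\ref{a:1}, $\sigma$ is some positive number.
\begin{enumerate}
\item\label{r:1} If $\sum_n\kappa_n<+\infty$, then the iterates are bounded and $\overline{\res}_N=O(N^{-3/4-\sigma})$.
\item\label{r:2} If $\kappa_n=O(n^{-\alpha})$ with $\alpha>0$ and the iterates are bounded, then $\overline{\res}_N=O(N^{-\omega(\alpha)-\sigma})$, where $\omega$ is given by \eqref{e:omega}.
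\item\label{r:3} If $\kappa_n=O(n^{-3/2})$, then $\sum_n\|\yy_{n+1}-\yy_n\|<+\infty$ and $(\yy_n)$ converges to a point of $\zer\MM$.
\item\label{r:4} If $\kappa_n\leq\kappa\leq1/2$ and $\sup_n\|\yy_n\|\leq R$, then $\limsup_N\overline{\res}_N\leq C\kappa^{3/4+\sigma}$, with $C$ and $\sigma$ independent of $\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
For \ref{r:1}, take $\pp\in\zer\MM$ in \eqref{e:II}. By \eqref{e:esize}, the number $Y=\max_{n-1\leq k\leq n'}\|\yy_k\|$ satisfies $Y\leq Y_n+C(1+Y)\sum_{k\geq n}\kappa_k$. Here $Y_n$ does not depend on $n'$, and $C$ depends on neither $n$ nor $n'$. Fixing $n$ large proves boundedness. The estimates in \ref{r:1}, \ref{r:2} and \ref{r:4} now follow from \eqref{e:main}, with $\delta_N=O(1/N)$, $\delta_N=O(N^{-\alpha})$ and $\delta_N\leq2\kappa$, respectively.

In \ref{r:3}, we have $\sum_{2N<n\leq3N}\res_n=O(N^{-\sigma})$. The windows with $N=\lfloor(5/4)^j\rfloor$ cover all large integers, so $\sum_n\res_n<+\infty$. The limit is a zero of $\MM$ because the graph of $\MM$ is closed.
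\end{proof}

\begin{corollary}\label{c:avg}
Let $T$ be a semialgebraic averaged operator on a Euclidean space, with a fixed point. Let $(\yy_n)_{n\in\NN}$ satisfy $\|\yy_n\|\leq R$ and $\|\yy_{n+1}-T\yy_n\|\leq\kappa_n$. Then \eqref{e:main} holds whenever $\delta_N\leq1$, with $\res_n=\|\yy_n-\yy_{n-1}\|+\|\yy_n-T\yy_n\|$ and with $C$ and $\sigma$ depending only on $T$ and $R$.
\end{corollary}

\begin{proof}
Put $\yy_{-1}=\yy_0$ and $\ee_k=\yy_{k+1}-T\yy_k$, so that $\st_{k+1}=\ee_k-F\yy_k$. Use the notation of Lemma~\ref{l:comp}. Nonexpansiveness gives $\|\yy_k-T^{k-n}\pp\|\leq\|\yy_n-\pp\|+\Xi$, and hence \eqref{e:I}. Summing \eqref{e:avg} gives
\[
\sum_{k=n}^{n'-1}\|F\yy_k-FT^{k-n}\pp\|^2\leq C(\|\yy_n-\pp\|+\Xi)^2,
\]
and hence \eqref{e:II}. The proof of \eqref{e:steps} used only these two inequalities, boundedness, and $\|\ee_k\|\leq C\kappa_k$. It remains to note that $\|F\yy_n\|\leq3\|\st_n\|+\kappa_{n-1}$.
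\end{proof}

We now show that the exponents are optimal. Given a semialgebraic convex function $f\colon\RR^3\to\RR$, consider the problem
\begin{equation}\label{e:model}
\text{minimize }f(x)\quad\text{subject to}\quad x_3=0.
\end{equation}
It corresponds to Problem~\ref{p:1} with $m=1$, $\GG_1=\RR$, $A=\partial f$, $L_1x=x_3$, and all other operators and vectors equal to zero. The constants $\beta_i$ and $\mu_i$ are then arbitrary, so \eqref{e:step} allows every $\gamma<1/2$.

\begin{theorem}\label{t:2}
Let $0<\gamma<1/2$ and $\varepsilon>0$. In both statements below, problem \eqref{e:model} has $0\in\zer\MM$, the approximate operators are affine and satisfy Condition~\ref{c:1} with fixed $\boldsymbol c$ and $\boldsymbol d$, and $\|\yy_n\|\leq2$ for all $n$.
\begin{enumerate}
\item\label{s:i} For every $\alpha>0$, there are a function $f$ and a run of Algorithm~\ref{a:1} with $\kappa_n=O(n^{-\alpha})$ and $\|\yy_n-\yy_{n-1}\|\geq n^{-\omega(\alpha)-\varepsilon}$ for all large $n$. In particular, for every $\alpha<3/2$, the trajectory can have infinite length.
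\item\label{s:ii} There is one function $f$ such that, for every small $\kappa>0$, some run with $\kappa_n\leq\kappa$ satisfies $\|\yy_n-\yy_{n-1}\|\geq\kappa^{3/4+\varepsilon}$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The function.} Let $a\geq2$ and $b\geq a+1$ be integers, and let $K=18a^2$. On the set $\Omega=\{(s,\xi):0\leq s\leq1,\ |\xi|\leq s^b\}$, put
\[
\varphi(s,\xi)=Ks^{2b}+s^{2a}\xi^2,\qquad\chi(s,\xi)=s^a\xi,\qquad X(s,\xi)=(s,\xi,\chi(s,\xi)).
\]
For $|v|\leq s^b$, let $u(s,\xi,v)=(\nabla\varphi+v\nabla\chi,\,-v)\in\RR^3$, and define
\[
f(x)=\max\big\{\varphi(s,\xi)+\scal{u(s,\xi,v)}{x-X(s,\xi)}:(s,\xi)\in\Omega,\ |v|\leq s^b\big\}.
\]
This function is finite, convex and semialgebraic. We claim that
\begin{equation}\label{e:sub}
u(s,\xi,v)\in\partial f(X(s,\xi)).
\end{equation}
It suffices to show that $f\circ X=\varphi$ on $\Omega$. Let $\mathcal R[g]$ denote the first-order Taylor remainder of $g$ at $(s,\xi)$, evaluated at $(s',\xi')\in\Omega$. We must check that $\mathcal R[\varphi]+v\mathcal R[\chi]\geq0$. Direct expansion gives
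\begin{align*}
\mathcal R[s^{2a}\xi^2]&=\xi^2\mathcal R[s^{2a}]+2\xi(s'^{2a}-s^{2a})(\xi'-\xi)+s'^{2a}(\xi'-\xi)^2,\\
\mathcal R[\chi]&=\xi\mathcal R[s^a]+(s'^a-s^a)(\xi'-\xi).
\end{align*}
With $S=\max\{s,s'\}$, we have $S^{k-2}(s'-s)^2\leq\mathcal R[s^k]\leq k^2S^{k-2}(s'-s)^2$ for integers $k\geq2$. Put $U=S^{b-1}|s'-s|$ and $U'=s'^a|\xi'-\xi|$. Since $|\xi'-\xi|\leq2S^b$, we have $S^a|\xi'-\xi|\leq U'+2aU$. Therefore
\[
\mathcal R[\varphi]+v\mathcal R[\chi]\geq(K-a^2)U^2+U'^2-5aU(U'+2aU)=7a^2U^2-5aUU'+U'^2\geq0.
\]
This proves \eqref{e:sub}. Taking $s=0$ shows that $0\in\zer\MM$.

Here $\SSS(x,v)=(0,0,v,-x_3)$. By \eqref{e:sub} and $b\geq a+1$, the set $\MM(s,\xi,s^a\xi,v)$ contains the vector
\begin{equation}\label{e:field}
\ww=(\nabla\varphi+v\nabla\chi,\,0,\,-s^a\xi)=(2bKs^{2b-1},\;s^av,\;0,\;-s^a\xi)+O(s^{2a+b}).
\end{equation}

\emph{The trajectory.} For $t\geq-1$, let $s(t)$ be either a constant in $\left]0,1\right]$, or
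\[
s(t)=\big(1+(t+1)/t_0\big)^{-\lambda},\qquad t_0>0,\quad0<\lambda\leq1/(2a).
\]
In both cases, $|\dot s|\leq Cs^{2a+1}$ and $|\ddot s|\leq Cs^{4a+1}$. Let $\dot\phi=\gamma s^a$, and put
\[
Y(t)=(s,\;s^b\cos\phi,\;s^{a+b}\cos\phi,\;s^b\sin\phi),\qquad\yy_n=Y(n).
\]
Let $\ww(t)\in\MM Y(t)$ be given by \eqref{e:field}. Differentiation gives
\[
\dot Y+\gamma\ww=(\dot s+2\gamma bKs^{2b-1},0,0,0)+O(s^{2a+b}),\qquad\|\ddot Y\|\leq|\ddot s|+Cs^{2a+b}.
\]
Define $\ee_n=\yy_{n+1}-\yy_n+\gamma\ww(n+1)-\gamma\SSS(\yy_{n+1}-2\yy_n+\yy_{n-1})$. Then $\yy_{n+1}=J_{\gamma\AAA}\boldsymbol x_{n+1}$, with $\boldsymbol x_{n+1}$ as in \eqref{e:add}. Taylor's formula yields
\begin{equation}\label{e:defect}
\|\ee_n\|\leq C\max_{[n-1,n+1]}\big(s^{2a+b}+|\dot s+2\gamma bKs^{2b-1}|+|\ddot s|\big).
\end{equation}
The second and fourth coordinates of $Y$ rotate with radius $s^b$ and angular speed $\gamma s^a$. Hence
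\begin{equation}\label{e:speed}
\|\yy_n-\yy_{n-1}\|\geq c\,s(n)^{a+b}.
\end{equation}

These errors are allowed by Condition~\ref{c:1}. Indeed, take $\SSS_n=\SSS$ and $\boldsymbol c=((-1,0,0),2)$. In each of the two blocks, $\yy_n$ is at distance at least $1$ from $\boldsymbol c$. There is thus a blockwise affine operator $\BB_n$, with Lipschitz constant at most $\|\ee_n\|/\gamma$, such that $\BB_n\boldsymbol c=0$ and $\BB_n\yy_n=-\ee_n/\gamma$.

\emph{The parameters.} If $0<\alpha\leq1$, take $b=2a+1$, $\lambda=\alpha/(4a+1)$ and $t_0=1$. Every term in \eqref{e:defect} is $O(n^{-\alpha})$. The decay exponent in \eqref{e:speed} is $\alpha(3a+1)/(4a+1)$, which tends to $3\alpha/4$ as $a\to+\infty$.

If $1<\alpha<3/2$, take $b$ large, $a=\lceil(\alpha-1/2)b\rceil\leq b-1$, $\lambda=1/(2b-2)$ and $t_0=\lambda/(2\gamma bK)$. Then the middle term in \eqref{e:defect} vanishes, $\ddot s=O(t^{-2})$, and $\lambda(2a+b)\geq\alpha$. The decay exponent in \eqref{e:speed} is $(a+b)/(2b-2)$, which tends to $(2\alpha+1)/4$ as $b\to+\infty$.

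If $\alpha\geq3/2$, no errors are needed. By \eqref{e:sub}, the points $\yy_n=(s_n,0,0,0)$ with $s_{-1}=s_0=1$ and $s_n-s_{n+1}=2\gamma bKs_{n+1}^{2b-1}$ form an exact run. The increments of $s_n^{2-2b}$ have a positive limit, so the steps have order $n^{-1-1/(2b-2)}$. Taking $b$ large completes the proof of \ref{s:i}.

For \ref{s:ii}, take $b=2a+1$ and $s$ constant. Then $\kappa_n\leq Cs^{4a+1}$ and $\|\yy_n-\yy_{n-1}\|\geq cs^{3a+1}$, with $c$ and $C$ independent of $s$. Fix $a$ with $(3a+1)/(4a+1)<3/4+\varepsilon$, and let $s=(\kappa/C)^{1/(4a+1)}$.
\end{proof}

\begin{remark}
We comment on the scope and the sources of these results.
\begin{enumerate}
\item For $1<\alpha<3/2$, the errors in Theorem~\ref{t:2}\ref{s:i} are summable. After finitely many iterations, they also satisfy the step-size restriction of \cite{BPN}. So the square summability of the steps proved there cannot be improved to summability, even on semialgebraic convex programs.
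\item Theorem~\ref{t:1} is a statement about a fixed problem, and its constants are not explicit. They cannot be uniform over problems. Indeed, for $\MM(x,v)=\sqrt\delta\,(v,-x)$ on $\RR^2$, errors $O(\delta)$ keep the iterates on the unit circle with steps of order $\sqrt\delta$. Thus there is no conflict with \cite{Chen26,GY20}.
\item The bounds concern the mean residual, and hence the best iterate of a window. We do not claim them for the last iterate. For nonsummable errors, boundedness is an assumption; it holds, for instance, when the domain of $\AAA$ is bounded.
\item Corollary~\ref{c:avg} applies to the proximal point, forward-backward and Douglas--Rachford operators of solvable semialgebraic problems \cite{BC17}. It also applies to the methods of \cite{Condat13,Vu13} under the strict step-size conditions that make them averaged.
\item Controlling trajectories through a selected semialgebraic curve is an idea from the theory of gradient inequalities \cite{Kur98}; here the curve consists of configurations. Lemma~\ref{l:comp} combines the energy of \cite{MT20} with the identity used for hybrid proximal methods \cite{SS99}. The iteration of \eqref{e:hole} is in the spirit of Widman's hole-filling argument \cite{Wid71}.
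\end{enumerate}
\end{remark}

\section{Application to structured minimization problems}\label{s:4}

We specialize the results to the convex model of \cite{BPN,CP12,Vu13}, where they also bound the objective values.

\begin{example}\label{ex:1}
Let $\HH$, $\GG_i$, $z$, $r_i$ and $L_i$ be as in Problem~\ref{p:1}. Let $f,h$ on $\HH$ and $g_i,\ell_i$ on $\GG_i$ be proper, lower semicontinuous, convex and semialgebraic. Assume that $h$ has a $\beta_0^{-1}$-Lipschitzian gradient and that $\ell_i$ is $\beta_i$-strongly convex. With $G_i$ the infimal convolution of $g_i$ and $\ell_i$, we minimize
\begin{equation}
\mathcal P(x)=f(x)+h(x)+\sum_{i=1}^mG_i(L_ix-r_i)-\scal zx.
\end{equation}
The associated operators are $A=\partial f$, $B=\nabla h$, $A_i=\partial g_i^*$, $B_i=\nabla\ell_i^*$ and $Q=0$, $Q_i=0$. Algorithm~\ref{a:1} then uses the proximity operators of $f$ and $g_i^*$, and approximations of $\nabla h$ and $\nabla\ell_i^*$.
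\end{example}

\begin{corollary}\label{c:min}
In Example~\ref{ex:1}, suppose that \eqref{e:pri} has a solution and that Condition~\ref{c:1} holds. Then Theorem~\ref{t:1} and Corollary~\ref{c:rates} apply. Suppose further that every $G_i$ is real-valued and that the iterates are bounded, and let $y_n$ be the primal component of $\yy_n$. Then, for some $\sigma>0$ and $C$, and for every $N\geq1$ with $\delta_N\leq1$,
\[
\frac1N\sum_{n=2N+1}^{3N}\big(\mathcal P(y_n)-\min\mathcal P\big)
\leq C\Big(N^{-1-\sigma}+\delta_N^{1/2}N^{-1/4-\sigma}+\delta_N^{3/4+\sigma}\Big).
\]
\end{corollary}

\begin{proof}
Conjugates and subdifferentials are defined by first-order formulas, so the problem is semialgebraic. A solution $\bar x$ to \eqref{e:pri} minimizes $\mathcal P$. Write $\yy_n=(y_n,v_1,\ldots,v_m)$, and let $(u,u_1,\ldots,u_m)\in\MM\yy_n$. Since $G_i=(g_i^*+\ell_i^*)^*$,
\[
u+z-\sum_{i=1}^mL_i^*v_i\in\partial(f+h)(y_n),\qquad v_i\in\partial G_i(L_iy_n-r_i+u_i).
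\]
The subgradients of the real-valued function $G_i$ are bounded on bounded sets. Hence $G_i(L_iy_n-r_i)\leq G_i(L_iy_n-r_i+u_i)+C\|u_i\|$. Adding the subgradient inequalities, we get
\[
\mathcal P(y_n)-\mathcal P(\bar x)\leq\scal u{y_n-\bar x}+\sum_{i=1}^m\big(\scal{v_i}{u_i}+C\|u_i\|\big).
\]
Thus $\mathcal P(y_n)-\min\mathcal P\leq C\dist(0,\MM\yy_n)$, and \eqref{e:main} concludes the proof.
\end{proof}

\begin{remark}
Problem \eqref{e:model} is the case of Example~\ref{ex:1} in which $h=0$ and both $g_1$ and $\ell_1$ are the indicator function of $\{0\}$. The residual exponents and the threshold $3/2$ for finite length are therefore already optimal within convex minimization. We make no optimality claim for the objective values.
\end{remark}

\end{document}
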